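\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\def\x{{\bm x}}
\def\y{{\bm y}}
\def\z{{\bm z}}
\def\w{{\bm w}}
\def\h{{\bm h}}
\def\e{{\bm e}}
\def\va{{\bm a}}
\def\vb{{\bm b}}
\def\vc{{\bm c}}
\def\vd{{\bm d}}
\def\vo{{\bm o}}
\def\vr{{\bm r}}
\def\vu{{\bm u}}
\def\vv{{\bm v}}
\def\vxi{{\bm \xi}}
\def\eps{{\bm \epsilon}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{supp}
\newcommand{\skal}[1]{\langle #1 \rangle}
\newcommand{\reg}{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Measurement Bounds for Relaxations with a Loose Cardinality Cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
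\maketitle

\begin{abstract}
A non-separable cardinality penalty can forbid solutions with more than $K$ non-zero elements, and its quadratic envelope has been proposed as a bias free regularizer that avoids dense local minima. In practice the cap $K$ overestimates the cardinality $k$ of the signal. We determine what this costs in measurements. Consider the penalty that charges a fixed positive amount for each non-zero element up to a cap $K\geq2$. We show that on the order of $K\log(en/k)/\log(eK/k)$ measurements are necessary, whatever the matrix, if every noise free $k$-sparse signal in $\R^n$ with large enough non-zero elements is to be the only local minimizer. Normalized Gaussian matrices attain this order, which can be a factor $\log n$ below what RIP of order $K$ requires. For these matrices we also find the sharp threshold. If $k=n^{\kappa+o(1)}$, $K=n^{\alpha+o(1)}$, $0\leq\kappa<\alpha<1$, and there are $(\rho+o(1))K$ measurements with $\rho>1$, then it lies at $\rho=1+4(1-\alpha)/(\alpha-\kappa)$, for every non-decreasing convex function of the cardinality with cap $K$. Only the vector case is treated.
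\end{abstract}

\section{Introduction}
Regularizers without shrinking bias are flat on large elements, and in underdetermined problems this tends to create local minima of high cardinality. As a remedy Olsson, Gerosa and Carlsson \cite{ogc} study relaxations of
\begin{equation}
G(\card(\x))+\|A\x-\vb\|^2,\qquad G(j)=\sum_{i=1}^j g_i,\qquad 0\leq g_1\leq g_2\leq\dots\leq\infty,
\label{eq:orig}
\end{equation}
where $A$ is a real $m\times n$ matrix. We assume $g_1<\infty$, put $g_{n+1}=\infty$, and call the largest $K$ with $g_K<\infty$ the \emph{cap} of $G$. The main example in \cite{ogc} is
\begin{equation}
g_i=\mu>0\ \text{ for } i\leq K,\qquad g_i=\infty\ \text{ for } i>K.
\label{eq:gbar}
\end{equation}
Here $\mu$ selects the cardinality, while the cap is only meant to be an upper bound on the unknown cardinality $k$ of the signal. This paper asks how loose that bound may be.

The uniqueness results for local minimizers in \cite[Section 3.3]{ogc} take the cap equal to $k$. The argument extends to a larger cap if the restricted isometry property (RIP)
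\begin{equation}
(1-\delta_r)\|\x\|^2\leq\|A\x\|^2\leq(1+\delta_r)\|\x\|^2,\qquad \card(\x)\leq r,
\end{equation}
holds with $r=k+K$ and $\delta_r<\frac12$. This requires $m\geq cK\log(en/K)$, see \cite[Corollary 10.8]{fr}. The argument also assumes $\|A\|<1$, and the two assumptions together give $n/2<\|A\|_F^2<m$. In \cite{cgo} the norm bound is replaced by conditions on the columns, again for a known cardinality. For separable penalties there are uniqueness results among sparse stationary points \cite{zz,ocal}, which leave the dense ones open.

Overestimating the model order has been studied for other methods. Hard thresholding at level $K$ tolerates restricted condition numbers of order $\sqrt{K/k}$ \cite{jtk,lb}, and a similar trade-off holds for factorized low rank recovery \cite{mz}. The examples that show sharpness of such results are specially constructed problems, as are the designs with bad local minima in \cite{zwj}. They do not limit what the best matrix of a given size can achieve. For Gaussian matrices, fixed points of hard thresholding and barriers to local search are analysed in \cite{ct,gz}, with the sparsity level set to that of the signal.

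In this work we show that for \eqref{eq:gbar} with $K\geq2$, the number of measurements that removes all spurious local minimizers, for noise free signals of cardinality at most $k$ with large enough non-zero elements, has the order
\begin{equation}
K\,\frac{\log(en/k)}{\log(eK/k)}.
\label{eq:rate}
\end{equation}
The lower bound holds for every matrix, with any scaling. When $k\leq\sqrt K$ it also holds for every $G$ with cap $K$ and $g_1>0$. The upper bound is attained by Gaussian matrices with normalized columns, excludes all other stationary points, sparse or dense, and allows bounded noise. For these matrices we obtain the exact constant when $K/k$ and $n/K$ grow like powers of $n$. We are not aware of earlier results of either kind for a loose cap.

Several tools are borrowed. The packing step of the lower bound is the one used for Gelfand widths and approximate sparse recovery \cite{fpru,dipw}. The new step turns the resulting nullspace vector into a local minimizer. The upper bound uses Maurey's random sparsification, in the spirit of \cite{oliveira} and of the rounding in \cite{pwe}. The sharp constant relies on a version of the spread lemma \cite{alwz,fknp}, which we prove by adapting the planting argument of \cite{mnsz}.

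\subsection{Relaxations}
Let $f(\x)=G(\card(\x))+\|\x\|^2$ and let $f^{**}$ be its convex envelope. The quadratic envelope \cite{lo,carlsson} is $\reg_g(\x)=f^{**}(\x)-\|\x\|^2$, and the relaxation of \eqref{eq:orig} is
\begin{equation}
F(\x)=\reg_g(\x)+\|A\x-\vb\|^2.
\label{eq:relax}
\end{equation}
It is continuous, and $0\leq\reg_g(\x)\leq G(\card(\x))$. A point $\x$ is stationary if
\begin{equation}
2\z\in\partial f^{**}(\x),\qquad\text{where }\z=\x+A^T(\vb-A\x).
\label{eq:stat}
\end{equation}
Every local minimizer is stationary. We write $\tilde x_1\geq\tilde x_2\geq\dots$ for the sorted magnitudes of $\x$, $\va_j$ for the columns of $A$, and $A_T$ for the submatrix with columns in $T$.

We call $A$ \emph{$k$-benign} for $G$ if, whenever $1\leq\card(\y)=l\leq k$, $\tilde y_l\geq3\sqrt{g_l}$ and $\vb=A\y$, the vector $\y$ is the only local minimizer of \eqref{eq:relax}. Some condition on $\tilde y_l$ is needed, since elements below $\sqrt{g_l}$ are removed even when $A=I$. A \emph{normalized Gaussian} matrix has independent columns that are uniformly distributed on the unit sphere.

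\section{Motivation}
The following heuristic, which is not used in the proofs, explains why RIP asks for too much. Let $A$ be normalized Gaussian and let $\vb=A\y$, where $\y$ has $k$ non-zero elements, all equal to $\pm1$. Suppose that $K$ wrong columns fit $\vb$ with a residual $\vr$ of norm $\beta\|\vb\|$. Their coefficients have size about $\sqrt{k/K}$. Since the cap is reached, a new column can only enter at the expense of an old one, and the relaxation accepts the exchange only if $|\skal{\va_j,\vr}|$ exceeds the smallest coefficient. For the correct columns this scalar product is about $\beta^2$. Hence the wrong solution is a trap when
\begin{equation}
\beta^2<\sqrt{k/K}.
\label{eq:heur}
\end{equation}

RIP keeps $\beta$ above a constant, which is far more than \eqref{eq:heur} calls for if the cap is loose. A given support reaches the residual level $\beta$ with probability roughly $\beta^{m-K}$, and there are roughly $(n/K)^K$ supports. This suggests that traps disappear when
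\begin{equation}
(m-K)\log(K/k)\approx4K\log(n/K).
\end{equation}
The count leaves three questions open. A well designed matrix could do much better than a random one. The relaxation is finite beyond the cap, and without $\|A\|<1$ it could have stationary points there. Finally, a large expected number of traps does not show that one exists. The next section treats these questions in turn.

\section{Theoretical Results}
Throughout, $1\leq k\leq K\leq n$ and logarithms are natural.

\subsection{How many measurements does a cap require?}
Our first result makes no assumption on the matrix apart from its size.

\begin{theorem}\label{thm:lower}
Let $G$ have cap $K\geq2$ and $g_1>0$, let $M\geq1$, and let $A$ be any real $m\times n$ matrix with
\begin{equation}
m<\max\left\{K,\ \frac{K\log(n/(2K))}{8\log(61MK/k)}\right\}.
\label{eq:lower}
\end{equation}
Then there is a vector $\y$ with $1\leq\card(\y)\leq k$, whose non-zero elements exceed $M\sqrt{g_1}$ in magnitude, such that \eqref{eq:relax} with $\vb=A\y$ has a local minimizer $\x$ with $\supp(\x)\cap\supp(\y)=\emptyset$. On every continuous path from $\x$ to $\y$ the objective reaches at least $F(\x)+g_1/4$.
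\end{theorem}

The proof is given in Appendix~\ref{app:lower}. The signal and the local minimizer are found together, as two parts of the global minimizer of an auxiliary function. The signal strength $M$ enters only through a logarithm, so restricting attention to stronger signals helps little.

Note that \eqref{eq:lower} does not involve $g_2,\dots,g_K$. The reason is that a local minimizer of the separable relaxation that stays below the cap becomes a local minimizer for any such $G$ once the data is rescaled. In this sense a steep but finite penalty cannot replace a cap.

\subsection{Uniqueness without RIP}
Let $\lambda_r$ be the minimum of $\|A\x\|^2$ over unit vectors with $\card(\x)\leq r$. We replace RIP by a condition that lets $\lambda_r$ decay like $\sqrt{k/r}$:
\begin{equation}
\|\va_j\|\leq1\ \text{ for all } j,\qquad
\max_{r\in\mathbb N,\ r>q}\Big(1-\frac qr\Big)\lambda_{k+r}\geq\frac23\sqrt{\frac kq}\quad\text{for all real } q\in[k,K].
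\label{eq:H}
\end{equation}
The second part is to be read as saying that some integer $r>q$ fulfills the inequality. If \eqref{eq:H} holds for $k$ then it holds for every smaller cardinality $l$, since for $q\in[l,k]$ we can use the $r$ that belongs to $q=k$.

\begin{theorem}\label{thm:unique}
Let $G$ have cap $K$ and let $A$ fulfill \eqref{eq:H}. Suppose that $\vb=A\y+\eps$, where $\card(\y)=k$ and $\tilde y_k\geq3\sqrt{g_k}$, and that either $\eps=0$ or
\begin{equation}
6\|\eps\|<\min\{\tilde y_k,\sqrt{g_{k+1}}\}.
\label{eq:noise}
\end{equation}
Then the least squares solution $\vo$ on the support of $\y$ is the only stationary point of \eqref{eq:relax}. It is the global minimizer of both \eqref{eq:relax} and \eqref{eq:orig}.
\end{theorem}

The proof is in Appendix~\ref{app:unique}. The conditions on the signal and the noise have the same form as in \cite[Theorem 3.3]{ogc}, but $\|A\|$ is unrestricted and dense stationary points are covered. In particular \eqref{eq:H} makes $A$ $k$-benign for all $G$ with cap $K$. The next result, proved in Appendix~\ref{app:gauss}, shows that random matrices fulfill it at the rate \eqref{eq:rate}.

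\begin{theorem}\label{thm:gauss}
There are absolute constants $C,c>0$ such that a normalized Gaussian matrix with
\begin{equation}
m\geq CK\frac{\log(en/k)}{\log(eK/k)}
\label{eq:upper}
\end{equation}
fulfills \eqref{eq:H} with probability at least $1-e^{-cm}$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Let $G$ have cap $K\geq2$ and $g_1>0$, and let $m_G(n,k)$ be the smallest number of rows of a matrix that is $k$-benign for $G$. Then, for an absolute constant $C$,
\begin{equation}
\frac{K\log(en/k)}{45\log\big(eKg_k/(kg_1)\big)}\leq m_G(n,k)\leq C\,\frac{K\log(en/k)}{\log(eK/k)}.
\end{equation}
Hence $m_G(n,k)$ equals \eqref{eq:rate} up to absolute constants for the penalty \eqref{eq:gbar} and all $k\leq K$, and for every such $G$ when $k\leq\sqrt K$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorems~\ref{thm:unique} and~\ref{thm:gauss}. For the lower bound put $L=\log(eKg_k/(kg_1))\geq1$ and $M=3\sqrt{g_k/g_1}$. Then $8\log(61MK/k)\leq43L$. By Theorem~\ref{thm:lower} a $k$-benign matrix has $K\leq m$ and $K\log(n/(2K))\leq43Lm$. Since $\log(en/k)\leq\log(n/(2K))+2L$, we get $K\log(en/k)\leq45Lm$. For the last claim use $m_G(n,k)\geq m_G(n,1)$ and $\log(eK)\leq2\log(eK/k)$.
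\end{proof}

When $K$ is a constant multiple of $k$, the corollary shows that the RIP count $K\log(en/K)$ cannot be improved for \eqref{eq:gbar}. When $K/k$ and $n/K$ are powers of $n$, that count is too large by a factor of order $\log n$, and the cap can be a fixed fraction of $m$.

\subsection{The Sharp Threshold for Gaussian Matrices}
For normalized Gaussian matrices, which are used in the experiments of \cite{ogc}, we can determine this fraction.

\begin{theorem}\label{thm:sharp}
Let $0\leq\kappa<\alpha<1$ and $1<\rho<\infty$. Let $n\to\infty$ with $k=n^{\kappa+o(1)}$, $K=n^{\alpha+o(1)}$ and $m/K\to\rho$. Let $A$ be normalized Gaussian and put
\begin{equation}
\rho^*=1+\frac{4(1-\alpha)}{\alpha-\kappa}.
\end{equation}
\begin{enumerate}
\item[(i)] If $\rho>\rho^*$ then $A$ fulfills \eqref{eq:H} with probability tending to one.
\item[(ii)] If $\rho<\rho^*$, fix any $\y\in\{0,\pm1\}^n$ with $\card(\y)=k$. With probability tending to one there is a vector $\x$ with $\card(\x)=K$ and $\supp(\x)\cap\supp(\y)=\emptyset$ that has the following property. For every $G$ with cap $K$ and every $t>C_\rho\sqrt{g_KK/k}$, the point $t\x$ is a strict, non-global local minimizer of \eqref{eq:relax} with $\vb=tA\y$. Here $C_\rho$ depends only on $\rho$.
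\end{enumerate}
Thus, with probability tending to one, $A$ is $k$-benign for all $G$ with cap $K$ in case (i), and for none of them in case (ii).
\end{theorem}

The proof is given in Appendix~\ref{app:sharp}. For example, let $k$ be bounded and $m=\lceil\sqrt n\,\rceil$. Then a cap $K\sim cm$ is asymptotically safe for $0<c<\frac15$ and creates spurious local minimizers for $\frac15<c<1$. In contrast to Theorem~\ref{thm:lower}, the signal direction in (ii) is chosen before the matrix, and the pure cardinality constraint $g_1=\dots=g_K=0$ is included.

\section{Conclusions}
We have determined, up to absolute constants, how many measurements the capped penalty \eqref{eq:gbar} needs in order to have no spurious local minimizers for strong sparse signals. The cost is always at least the cap, but for a loose cap it can be well below the cost of RIP. For normalized Gaussian matrices in the polynomial regime the threshold is sharp and depends on the penalty only through its cap. We have not determined the best constant over all matrices, the lower bound for arbitrary matrices uses $g_1>0$, and we make no claims about rank penalties.

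\appendix

\section{Preliminaries on the Envelope}
We extend $G$ to a convex function on $\R$ that is zero on $(-\infty,0]$, affine between consecutive integers of $[0,K]$, and infinite beyond $K$. Then $g_{\lfloor\tau\rfloor+1}\in\partial G(\tau)$ for $0\leq\tau<K$, and $\partial G(K)=[g_K,\infty)$. Moreover, if $s^2\in\partial G(\tau)$ then $\tau\leq K$ and
\begin{equation}
\tau<k\ \Rightarrow\ s^2\leq g_k,\qquad\qquad\tau>k\ \Rightarrow\ s^2\geq g_{k+1}.
\label{eq:levels}
\end{equation}
Maximizing over each support $T$ separately gives the conjugate
\begin{equation}
f^*(2\z)=\max_T\Big(\sum_{j\in T}z_j^2-G(|T|)\Big)=\max_{\theta\in[0,1]^n}\Big(\sum_j\theta_jz_j^2-G\big({\textstyle\sum_j}\theta_j\big)\Big).
\label{eq:conj}
\end{equation}
The second equality holds because the last objective is affine on each polytope $\{\theta\in[0,1]^n:\ i-1\leq\sum_j\theta_j\leq i\}$, $1\leq i\leq K$, and these polytopes have vertices in $\{0,1\}^n$.

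\begin{lemma}\label{lem:stat}
If $2\z\in\partial f^{**}(\x)$ then there are $\theta\in[0,1]^n$ and $s\geq0$ with $s^2\in\partial G(\sum_j\theta_j)$ such that, for all $j$,
\begin{equation}
x_j=\theta_jz_j,\qquad\theta_j>0\Rightarrow|z_j|\geq s,\qquad\theta_j<1\Rightarrow|z_j|\leq s.
\end{equation}
\end{lemma}
\begin{proof}
The assumption means that $\x\in\partial f^*(2\z)$. By Danskin's theorem this subdifferential is the convex hull of the vectors $(\theta_jz_j)_j$, where $\theta$ is a maximizer in \eqref{eq:conj}. The maximizers form a convex set, so $\x$ itself has this form. The remaining statements are the optimality conditions of the polyhedral concave problem \eqref{eq:conj}. The multiplier $s^2$ is non-negative since $G$ is non-decreasing.
\end{proof}

Next we compare $\reg_g$ with the separable minimax concave penalty \cite{mcp}. For $s>0$ let
\begin{equation}
\phi_s(t)=s^2-(s-|t|)_+^2,\qquad\tau_s(\x)=\sum_j\min\{|x_j|/s,1\},\qquad F_s(\x)=\sum_j\phi_s(x_j)+\|A\x-\vb\|^2.
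\end{equation}
Multiplying $s$, $\x$ and $\vb$ by $t>0$ multiplies $F_s(\x)$ by $t^2$ and leaves $\tau_s(\x)$ unchanged. We write $G^*$ for the conjugate of $G$ and note that $G^*(s^2)\leq Ks^2$.

\begin{lemma}\label{lem:touch}
For all $\x$ and $s>0$ we have $\reg_g(\x)\geq\sum_j\phi_s(x_j)-G^*(s^2)$. Equality holds if $s^2\in\partial G(\tau_s(\x))$, and in that case
\begin{equation}
F(\x')-F(\x)\geq F_s(\x')-F_s(\x)\qquad\text{for all }\x'.
\label{eq:touch}
\end{equation}
\end{lemma}
\begin{proof}
Since $G(j)\geq s^2j-G^*(s^2)$, the function $\sum_j(\phi_s(x_j)+x_j^2)-G^*(s^2)$ lies below $f$. It is convex and therefore also lies below $f^{**}$. For the equality put $\theta_j=\min\{|x_j|/s,1\}$ and $\tau=\tau_s(\x)$. By \eqref{eq:conj},
\begin{equation}
f^{**}(\x)\leq\sup_\z\sum_j(2x_jz_j-\theta_jz_j^2)+G(\tau)=\sum_{x_j\neq0}\frac{x_j^2}{\theta_j}+s^2\tau-G^*(s^2).
\end{equation}
It remains to note that $x_j^2/\theta_j+s^2\theta_j=\phi_s(x_j)+x_j^2$ when $x_j\neq0$.
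\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write $\phi=\phi_1$, so that $\min\{|t|,1\}\leq\phi(t)\leq\min\{2|t|,1\}$. For an index set $S$ with $l\geq1$ elements define
\begin{equation}
\psi(t)=\min\Big\{(|t|-M)_+,\ 1+\frac Kl\Big\},\qquad\Phi_S(\h)=\|A\h\|^2+\sum_{j=1}^n\phi(h_j)-\sum_{j\in S}\psi(h_j).
\end{equation}
The function $\psi$ rewards large elements in $S$. Its height is too small to pay for more than $K$ further elements, and its Lipschitz constant $1$ is smaller than the slope of $\phi$ at the origin.

\begin{lemma}\label{lem:neg}
If \eqref{eq:lower} holds then $\Phi_S$ takes a negative value for some $S$ with $1\leq|S|\leq k$.
\end{lemma}
\begin{proof}
If $m<K$ there is a non-zero $\h\in\ker A$ with $\card(\h)\leq K$. Let $S$ consist of one index in its support. For large $t$ we get $\Phi_S(t\h)\leq K-(1+K)<0$.

Otherwise $m$ is below the second term in \eqref{eq:lower}, and in particular $n>2K$. Put
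\begin{equation}
d=\lceil K/4\rceil\leq K/2,\qquad l=\min\{k,d\}\geq k/4,\qquad B=M+1+K/l\leq6MK/k.
\end{equation}
By \cite[Lemma 10.12]{fr} there is a family of at least $(n/(4d))^{d/2}$ subsets of $\{1,\dots,n\}$ of size $d$ whose pairwise intersections have fewer than $d/2$ elements. By \eqref{eq:lower},
\begin{equation}
(n/(4d))^{d/2}\geq(n/(2K))^{K/8}>(61MK/k)^m\geq(1+10B)^m.
\end{equation}
Give $\R^n/\ker A$ the quotient norm of $\ell_1$. This space has dimension at most $m$, and the classes of the scaled indicator vectors $B{\bm1}_T$ lie in a ball of radius $BK/2$. By comparing volumes, such a ball contains at most $(1+10B)^m$ points with pairwise distances above $K/10$. Hence the family contains sets $T\neq T'$ such that
\begin{equation}
\h=B({\bm1}_T-{\bm1}_{T'})+\vu\in\ker A\qquad\text{for some }\vu\text{ with }\|\vu\|_1\leq K/10.
\end{equation}
The symmetric difference of $T$ and $T'$ has more than $d$ elements. Let $S$ consist of $l$ of them. Then
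\begin{equation}
\sum_j\phi(h_j)\leq2d+\frac K5,\qquad\sum_{j\in S}\psi(h_j)\geq l\psi(B)-\frac K{10}=l+\frac{9K}{10}.
\end{equation}
Thus $\Phi_S(\h)\leq2d-1-\frac7{10}K$. This is negative for $K=2$, and for $K\geq3$ because $2d\leq(K+3)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $S$ from Lemma~\ref{lem:neg} and let $l=|S|$. The function $\Phi_S$ is bounded below, and $\R^n$ is a finite union of closed polyhedra on each of which it is quadratic. A quadratic function that is bounded below on a polyhedron attains its infimum there \cite{fw}. So $\Phi_S$ has a global minimizer $\h$, and $\Phi_S(\h)<0$.

The set $I=\{j\in S:\ |h_j|>M\}$ is therefore non-empty. Write $\h=\x-\y$, where $\y$ is supported on $I$ and $\x$ on its complement, and let $\vb=A\y$. Since $\phi(h_j)=1$ on $I$ and $\psi(h_j)=0$ on $S\setminus I$, the inequality $\Phi_S(\h)<0$ gives
\begin{equation}
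\tau:=\tau_1(\x)\leq\sum_j\phi(x_j)<\sum_{j\in I}(\psi(h_j)-1)\leq|I|\frac Kl\leq K.
\label{eq:belowcap}
\end{equation}

Now replace $\h$ by $\h+\vu$. On $I$ the terms $\phi(h_j)$ cannot increase, and the terms $-\psi(h_j)$ increase by at most $|u_j|$. On $S\setminus I$ the terms $-\psi(h_j)$ cannot increase. The remaining terms also occur in $F_1$, because $A(\h+\vu)=A(\x+\vu)-\vb$. Therefore
\begin{equation}
0\leq\Phi_S(\h+\vu)-\Phi_S(\h)\leq F_1(\x+\vu)-F_1(\x)-\sum_{j\in I}\phi(u_j)+\sum_{j\in I}|u_j|.
\end{equation}
If $|u_j|\leq1$ on $I$ this reads $F_1(\x+\vu)-F_1(\x)\geq\sum_{j\in I}|u_j|(1-|u_j|)$.

Finally we choose the scale. Let $s^2=g_{\lfloor\tau\rfloor+1}$. By \eqref{eq:belowcap} we have $0<g_1\leq s^2<\infty$ and $s^2\in\partial G(\tau)=\partial G(\tau_s(s\x))$. For the data $A(s\y)$, Lemma~\ref{lem:touch} gives
\begin{equation}
F(s\x+s\vu)-F(s\x)\geq s^2\sum_{j\in I}|u_j|(1-|u_j|)\qquad\text{whenever }\max_{j\in I}|u_j|\leq1.
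\end{equation}
So $s\x$ is a local minimizer for the signal $s\y$, whose non-zero elements exceed $M\sqrt{g_1}$ in magnitude. A path from $s\x$ to $s\y$ contains a point with $\max_{j\in I}|u_j|=\frac12$, and there the right hand side is at least $g_1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
Let $S=\supp(\y)$ and $\e=\vb-A\vo$. Then $A_S^T\e=0$, and both $\|\e\|$ and $\|A(\vo-\y)\|$ are at most $\|\eps\|$. Condition \eqref{eq:H} gives $\lambda_k\geq\frac23$ and $\lambda_K>0$. Hence $\|\vo-\y\|\leq\sqrt{3/2}\,\|\eps\|<\tilde y_k/4$, and
\begin{equation}
\tilde o_k\geq2\sqrt{g_k},\qquad\tilde o_k>3\|\e\|.
\label{eq:ok}
\end{equation}
Let $\x$ be stationary, with $\z$ as in \eqref{eq:stat} and $\theta$, $s$ as in Lemma~\ref{lem:stat}. Put $\h=\x-\vo$, $\tau=\sum_j\theta_j$ and
\begin{equation}
q=\sum_{j\notin S}\theta_j,\qquad p=\sum_{j\in S}(1-\theta_j),\qquad X=\sum_{j\notin S}\theta_jz_j^2,\qquad Y=\sum_{j\in S}(1-\theta_j)o_j^2.
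\end{equation}
These quantities fulfill
\begin{equation}
q\leq\tau\leq K,\qquad\tau-k=q-p,\qquad X\geq s^2q,\qquad Y\geq\tilde o_k^2\,p.
\end{equation}
Further let $\omega=\sqrt{k/\max\{k,q\}}$ and
\begin{equation}
Q=\|A\h\|^2+\skal{\x,\z-\x}=\|A\h\|^2+\sum_j\theta_j(1-\theta_j)z_j^2.
\end{equation}
The vector $\h$ may be dense. The next lemma bounds $Q$ by rounding $\x$ to a random vector that is usually sparse.

\begin{lemma}\label{lem:round}
We have $Q\geq\frac23\omega(X+Y)$.
\end{lemma}
\begin{proof}
By \eqref{eq:H}, applied at $\max\{k,q\}$, there is an integer $r>q$ with $(1-q/r)\lambda_{k+r}\geq\frac23\omega$. Let $\chi_j\in\{0,1\}$ be independent with means $\theta_j$, and let $x'_j=\chi_jz_j$. Then $\E\x'=\x$ and
\begin{equation}
\E\|A(\x'-\vo)\|^2=\|A\h\|^2+\sum_j\theta_j(1-\theta_j)z_j^2\|\va_j\|^2\leq Q.
\end{equation}
Let $N=\sum_{j\notin S}\chi_j$. On the event $N\leq r$ we have $\card(\x'-\vo)\leq k+r$, and therefore
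\begin{equation}
\|A(\x'-\vo)\|^2\geq\lambda_{k+r}\Big(\sum_{j\notin S}\chi_jz_j^2+\sum_{j\in S}(1-\chi_j)o_j^2\Big).
\end{equation}
Conditionally on any single $\chi_j$ this event has probability at least $1-q/r$. Indeed, by Markov's inequality the other terms of $N$ sum to $r$ or more with probability at most $q/r$. Taking expectations term by term proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
We have $\z-\x=A^T(\e-A\h)$. Taking the scalar product with $\h$ gives
\begin{equation}
Q=\skal{\vo,\z-\x}+\skal{A\h,\e}.
\end{equation}
By Lemma~\ref{lem:stat} and the Cauchy--Schwarz inequality,
\begin{equation}
\skal{\vo,\z-\x}=\sum_{j\in S}(1-\theta_j)o_jz_j\leq s\sqrt{pY}.
\end{equation}
If $\tau\geq k$ then $p\leq\min\{k,q\}=\omega^2q$, so $s\sqrt{pY}\leq\omega\sqrt{XY}$. If $\tau<k$ then $\omega=1$, and \eqref{eq:levels} and \eqref{eq:ok} give $s\leq\tilde o_k/2$, so $s\sqrt{pY}\leq Y/2$. In both cases $s\sqrt{pY}\leq\frac\omega2(X+Y)\leq\frac34Q$. Hence
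\begin{equation}
\tfrac23\omega(X+Y)\leq Q\leq4\skal{A\h,\e}.
\label{eq:key}
\end{equation}

We claim that $X=Y=0$. This is immediate if $\eps=0$, so assume \eqref{eq:noise}. Then $\tau>k$ implies $s>6\|\e\|$, by \eqref{eq:levels}. Since $\|A\h\|^2\leq Q$, inequality \eqref{eq:key} gives $Q\leq16\|\e\|^2$. If $q>k$ then $\tau>k$ and $Q\geq\frac23s^2\sqrt{kq}>24\|\e\|^2$, which is impossible. So $q\leq k$ and $\omega=1$. Because $A_S^T\e=0$ we also have $\skal{A\h,\e}\leq\|\e\|\sum_{j\notin S}\theta_j|z_j|\leq\|\e\|\sqrt{qX}$, and thus
\begin{equation}
X+Y\leq6\|\e\|\sqrt{qX}.
\end{equation}
If $\tau>k$ then $q>0$ and $X>0$, and we obtain the contradiction $X\leq6\|\e\|X/s<X$. So $\tau\leq k$, which gives $q\leq p\leq Y/\tilde o_k^2$ and $X+Y\leq3\|\e\|(X+Y)/\tilde o_k$. The claim now follows from \eqref{eq:ok}.

From $X=0$ we see that $\x$ is supported on $S$. From $Y=0$ we see that $z_j=x_j$ on $S$, that is, $A_S^T(\vb-A\x)=0$. Therefore $\x=\vo$.

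It remains to show global optimality. If $K<n$, Lemma~\ref{lem:touch} with $s=\tilde x_{K+1}$ gives $\reg_g(\x)\geq\tilde x_{K+1}^2$ for every $\x$. Since $\lambda_K>0$, the sublevel sets of $F$ are bounded, also when $K=n$. So $F$ has a global minimizer, which is stationary and hence equals $\vo$. Finally $\reg_g(\vo)=G(k)$. This is clear if $g_k=0$, and otherwise it follows from Lemma~\ref{lem:touch} with $s=\sqrt{g_k}$. Since $F$ lies below \eqref{eq:orig} and agrees with it at $\vo$, this point also minimizes \eqref{eq:orig}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}
We write $\va_j=\vv_j/\|\vv_j\|$, where $\vv_j$ are the columns of a matrix $\Gamma$ with independent $N(0,1/m)$ entries. For a fixed set $T$ of $u\leq m$ columns and $t>0$ we use two known estimates. By \cite[Theorem 9.26]{fr},
\begin{equation}
\Prob\Big(\text{some singular value of }\Gamma_T\text{ differs from }1\text{ by more than }\sqrt{u/m}+t\Big)\leq2e^{-mt^2/2}.
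\label{eq:ds}
\end{equation}
For $u\geq2$, the proof of \cite[Lemma 4.1]{cd} gives
\begin{equation}
\Prob\big(\sigma_{\min}(\Gamma_T)\leq t\big)\leq\frac{(mt)^{m-u+1}}{(m-u+1)!}\leq\Big(\frac{emt}{m-u+1}\Big)^{m-u+1}.
\label{eq:cd}
\end{equation}
Note also that $\lambda_u\geq\min_T\sigma_{\min}(\Gamma_T)^2/\max_j\|\vv_j\|^2$, where $T$ ranges over the sets of size $\min\{u,n\}$. For $u\geq k$ there are at most $(en/k)^u$ such sets.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The function $u\mapsto u/\log(eu/k)$ is increasing for $u\geq k$. So \eqref{eq:upper} implies
\begin{equation}
u\log(en/k)\leq\frac mC\log(eu/k)\qquad\text{for }k\leq u\leq K.
\label{eq:scales}
\end{equation}
In particular $m\geq Ck\log(en/k)\geq C\log(en)$ and $m\geq CK$. Fix an integer $C_1$ such that $4ev^{-1/4}\leq(ev)^{-1/5}$ for $v\geq C_1$, and let $C$ be large compared to $C_1$.

By \eqref{eq:ds} and a union bound, the following holds outside an event of probability $e^{-c'm}$, where $c'>0$ is absolute. All $\|\vv_j\|\leq1.01$, and $\sigma_{\min}(\Gamma_T)\geq0.9$ whenever $|T|\leq9C_1k$. For $k\leq q\leq C_1k$ we then take $r=8C_1k$ and get $(1-q/r)\lambda_{k+r}\geq\frac78(0.9/1.01)^2>\frac23$.

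For $C_1k<q\leq K$ put $u=\lceil q\rceil$ and $r=2u$. Then $k+r\leq3u\leq m/2$ and $q\geq u/2$, so it suffices that $\lambda_{3u}\geq\frac43\sqrt{2k/u}$. This holds if $\sigma_{\min}(\Gamma_T)>t=2(k/u)^{1/4}$ for all $T$ of size $\min\{3u,n\}$. By \eqref{eq:cd}, \eqref{eq:scales} and the choice of $C_1$, the probability that this fails is at most
\begin{equation}
(en/k)^{3u}(2et)^{m/2}\leq(eu/k)^{3m/C-m/10}\leq e^{-m/20}.
\end{equation}
Summing over the at most $K\leq m$ values of $u$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
We keep the notation of Appendix~\ref{app:gauss}, and write w.h.p.\ for ``with probability tending to one''. By \eqref{eq:ds}, w.h.p.\ all $\|\vv_j\|$ lie in $[\frac12,2]$. We also use the standard bound
\begin{equation}
\Prob\big(|\skal{\va,\vu}|>t\|\vu\|\big)\leq2e^{-Nt^2/2}
\label{eq:sphere}
\end{equation}
for a fixed $\vu$ and a uniformly distributed unit vector $\va$ in an $N$-dimensional subspace.

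\subsection{Above the threshold}
\begin{proof}[Proof of Theorem~\ref{thm:sharp} (i)]
Let $\eta>0$ be small and fixed. The ratio $\log(en/k)/\log(e\eta K/k)$ tends to $(1-\kappa)/(\alpha-\kappa)$, which does not depend on $\eta$. So Theorem~\ref{thm:gauss} applies with the cap $\lceil\eta K\rceil$, and gives \eqref{eq:H} for $q\leq\eta K$ w.h.p.

For $\eta K<q\leq K$ take $r=\lceil(1+\eta)K\rceil$. It suffices that $\sigma_{\min}(\Gamma_T)>C_\eta(k/K)^{1/4}$ for all $T$ of size $k+r$, where $C_\eta$ depends only on $\eta$. By \eqref{eq:cd} and $\binom nu\leq(en/u)^u$, this fails with probability at most
\begin{equation}
\exp\Big(K\log n\,\Big[(1+\eta)(1-\alpha)-(\rho-1-\eta)\frac{\alpha-\kappa}4+o(1)\Big]\Big).
\end{equation}
Since $\rho>\rho^*$, the bracket has a negative limit when $\eta$ is small.
\end{proof}

\subsection{A spread lemma with forbidden regions}
Below the threshold we have to find $K$ columns that fit the data well, while no other column is strongly correlated with their residual. The second requirement is not covered by the usual spread lemma. We follow the resampling proof in \cite{mnsz} and observe that it preserves such requirements.

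Let $\gamma$ be a probability measure on $\R^m$ without atoms. Suppose that certain $K$-element subsets $T\subset\R^m$ are called \emph{good}, and that each of them has a forbidden region $B(T)\subset\R^m$ with $\gamma(B(T))\leq\pi$. All of these are assumed to be jointly measurable. We call a finite set \emph{successful} if it contains a good $T$ and has no point outside $T$ that lies in $B(T)$. In the lemma all parameters may depend on $n$.

\begin{lemma}\label{lem:spread}
Suppose that there are random points $\vv_1,\dots,\vv_K$ that almost surely form a good set, and that for every $J$ the law of $(\vv_i)_{i\in J}$ has density at most $R^{|J|}$ with respect to $\gamma^{|J|}$. If $RK\log(2K)/n\to0$ and $n\pi\to0$, then $n$ independent samples from $\gamma$ form a successful set w.h.p.
\end{lemma}
\begin{proof}
Put $L=\lfloor\log_2K\rfloor+1$, $\nu=n/(2L)$ and $\delta=RK/\nu$, so that $\delta\to0$. Consider the measure $\Lambda=\sum_{j\geq0}\nu^j\gamma^j/j!$ on finite sets. A Poisson process $V$ with intensity $\nu\gamma$ has law $e^{-\nu}\Lambda$, and for $H\geq0$ we have
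\begin{equation}
\int\sum_{J\subset\Omega}H(J,\Omega\setminus J)\,d\Lambda(\Omega)=\iint H(J,J')\,d\Lambda(J)\,d\Lambda(J').
\label{eq:mecke}
\end{equation}
Call a random finite set $X$ \emph{spread} if $\E\sum_{J\subset X}H(J)\leq\int\delta^{|J|}H(J)\,d\Lambda(J)$ for all $H\geq0$. Since $\binom Kj\leq K^j/j!$, the set $X_0=\{\vv_1,\dots,\vv_K\}$ is spread, and so is every random subset of it. A spread set has a density $p$ with respect to $\Lambda$, and by \eqref{eq:mecke}
\begin{equation}
\E\sum_{J'\subset V}p(J\cup J')=\int p(J\cup J')\,d\Lambda(J')\leq\delta^{|J|}
\label{eq:corr}
\end{equation}
for $\Lambda$-almost every $J$. Almost surely no subset of $X$ is exceptional.

\emph{One round.} Let $X$ be spread with $|X|\leq N$, let $V$ be independent of $X$, and put $\Omega=X\cup V$. By \eqref{eq:mecke}, $\Omega$ has density $Z(\Omega)=\sum_{J\subset\Omega}p(J)$ with respect to the law of $V$, and $\Prob(X=J\mid\Omega)=p(J)/Z(\Omega)$ for $J\subset\Omega$. Draw $X'$ from this conditional law, independently of $X$ given $\Omega$, and let $V'=\Omega\setminus X'$. Then $(X',V')$ has the same law as $(X,V)$. For every $a>0$ we have $\Prob(Z(\Omega)\leq a)\leq a$, so \eqref{eq:corr} gives
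\begin{equation}
\Prob\big(|X\cap X'|>N/2\big)\leq a+\frac1a\,\E\sum_{\substack{J\subset X\\|J|>N/2}}\ \sum_{J'\subset V}p(J\cup J')\leq a+\frac{2^N\delta^{N/2}}a.
\end{equation}
With the best $a$ this bound is $2(4\delta)^{N/4}$.

\emph{Iteration.} Let $V_1,\dots,V_L$ be independent copies of $V$, also independent of $X_0$. Put $W_t=V_1\cup\dots\cup V_t$ and $N_t=\lfloor K/2^t\rfloor$. We construct sets $X_t\subset X_0$ with $|X_t|\leq N_t$, using only $X_0,V_1,\dots,V_t$ and auxiliary randomness. Since $X_0$ is independent of $W_t$, the set $X_t$ is spread conditionally on $W_t$. Perform one round on $(X_t,V_{t+1})$, conditionally on $W_t$. Let $X_{t+1}=X_t\cap X'$ if this set has at most $N_t/2$ elements. Otherwise say that the round fails, and let $X_{t+1}=\emptyset$.

The triples $(W_t,X',V')$ and $(W_t,X_t,V_{t+1})$ have the same law. So $W_t\cup X'$ is successful with the same probability as $W_t\cup X_t$. When it is, select a good set $T$ that shows this, as a function of $(W_t,X')$. The process $V'$ is independent of $(W_t,X')$ and meets $B(T)$ with probability at most $\nu\pi$. If it does not, and the round does not fail, then the inclusions
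\begin{equation}
T\subset W_t\cup X'\subset W_{t+1}\cup X_{t+1}\subset W_t\cup X'\cup V'
\end{equation}
show that $W_{t+1}\cup X_{t+1}$ is successful.

The set $W_0\cup X_0=X_0$ is successful, $X_L$ is empty, and $N_0,\dots,N_{L-1}$ are distinct positive integers. Hence $W_L$ is successful with probability at least $1-n\pi/2-\sum_{N\geq1}2(4\delta)^{N/4}$, which tends to one. Finally $W_L$ consists of a Poisson number of independent samples, with mean $n/2$. W.h.p.\ this number is at most $n$. We add independent samples until there are $n$, and these miss the relevant forbidden region with probability at least $1-n\pi$.
\end{proof}

\subsection{Planting a false support}
Assume that $1<\rho<\rho^*$. We can then fix $\zeta$ and $\eta\in(0,1)$ with
\begin{equation}
\zeta>\frac{\alpha-\kappa}4,\qquad\frac{\zeta(\rho-1)}{1-\eta}<1-\alpha,
\label{eq:zeta}
\end{equation}
and we put $\beta=n^{-\zeta}$. Let $\gamma=N(0,I_m/m)$ and let $\e_1$ be the first coordinate vector. For linearly independent points $T=\{\vv_1,\dots,\vv_K\}$, collected as the columns of a matrix $V$, let $\vc=V^\dagger\e_1$ and $\vr_T=\e_1-V\vc$ be the least squares coefficients and the residual. We call $T$ good if
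\begin{equation}
\min_i|c_i|\geq c_0/\sqrt K\qquad\text{and}\qquad\|\vr_T\|\leq C_0\beta.
\label{eq:good}
\end{equation}

\begin{lemma}\label{lem:plant}
There are $c_0,C_0>0$, depending only on $\rho$, such that for large $n$ random points as in Lemma~\ref{lem:spread} exist with $R=n^{\zeta(\rho-1)/(1-\eta)+o(1)}$.
\end{lemma}
\begin{proof}
Let $\w$ and $\sqrt m\,\vxi$ be uniform on $[1,2]^K$, and let $\Gamma_0$ be an $(m-1)\times K$ matrix with $N(0,1/m)$ entries, all independent. With $\hat\w=\w/\|\w\|$ define
\begin{equation}
U=\Gamma_0\big(I-(1-\beta)\hat\w\hat\w^T\big),\qquad V=\begin{bmatrix}\vxi^T\\U\end{bmatrix}.
\end{equation}
By \eqref{eq:ds}, w.h.p.\ all singular values of $\Gamma_0$ lie in $[c_1,3]$, where $c_1=(1-\rho^{-1/2})/2$. Call this event $\mathcal E$. Below $C$ denotes constants that do not depend on $n$.

\emph{The columns of $V$ are good w.h.p.} Let $\sigma=\skal{\vxi,\w}$, which lies between $K/\sqrt m$ and $4K/\sqrt m$. We have $V\w=\sigma\e_1+(0,U\w)$, and on $\mathcal E$ we have $\|U\w\|\leq6\beta\sqrt K$. Hence $\|\vr_T\|\leq6\beta\sqrt{m/K}$, which gives the second part of \eqref{eq:good}.

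For $\vu=t\hat\w+\vu_\perp$ with $\vu_\perp\perp\w$ we have, on $\mathcal E$,
\begin{equation}
\|U\vu\|\geq c_1\|\vu_\perp\|,\qquad\tfrac12\sqrt{K/m}\,|t|\leq|t|\skal{\vxi,\hat\w}\leq|\skal{\vxi,\vu}|+2\|\vu_\perp\|.
\label{eq:cond}
\end{equation}
Thus $\|\vu\|\leq C\|V\vu\|$. It follows that $\sigma\vc=\w-\vd$, where $\vd=V^\dagger(0,U\w)$ fulfills $\|\vd\|\leq C\beta\sqrt K$.

To bound the individual elements of $\vd$, split it into its components in $P=\mathrm{span}\{\w,\vxi\}$ and in $P^\perp$. By the law of large numbers, the Gram matrix of $\w/\sqrt K$ and $\sqrt{m/K}\,\vxi$ tends to the invertible matrix with diagonal entries $7/3$ and off-diagonal entries $9/4$. So w.h.p.\ every $\vu\in P$ has $\|\vu\|_\infty\leq C\|\vu\|/\sqrt K$. Next condition on $\w$ and $\vxi$, and let $O$ be an orthogonal matrix that fixes both. Replacing $V$ by $VO$ preserves its law and replaces $\vd$ by $O^T\vd$. The component of $\vd$ in $P^\perp$ therefore has a rotation invariant law, and by \eqref{eq:sphere} its elements are w.h.p.\ at most $C\|\vd\|\sqrt{\log n/K}$ in magnitude. Altogether $\|\vd\|_\infty\leq C\beta\sqrt{\log n}\leq\frac12$ w.h.p. Then $c_i\geq1/(2\sigma)\geq1/(8\sqrt K)$, which gives the first part of \eqref{eq:good}.

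We take as our random points the columns of $V$, conditioned on $\mathcal E$ and on being good. For large $n$ the conditioning at most doubles all densities.

\emph{The density bound.} Let $|J|=j\geq1$. Each $\xi_i$ has density at most $\sqrt{2\pi}e^2$ with respect to $N(0,1/m)$, so it remains to consider $U_J$ before conditioning. Given $\w$, its rows are independent Gaussians with covariance $\frac1m(I-(1-\beta^2)\hat\w_J\hat\w_J^T)$. Its density with respect to independent $N(0,1/m)$ entries is therefore the average over $\w$ of
\begin{equation}
\Delta^{-(m-1)/2}\exp\Big(-\frac{m(1-\beta^2)}{2\Delta\|\w\|^2}\|U_J\w_J\|^2\Big),\qquad\Delta=\beta^2+(1-\beta^2)\frac{\|\w_{J^c}\|^2}{\|\w\|^2}.
\label{eq:dens}
\end{equation}
If $j\leq(1-\eta)K$ then $\Delta^{-1}\leq1+4j/(\eta K)$, and \eqref{eq:dens} is at most $\exp(2mj/(\eta K))\leq C^j$.

If $j>(1-\eta)K$ put $\Delta_0=\max\{\beta^2,(K-j)/K\}$. Then $\Delta_0/4\leq\Delta\leq5\Delta_0$, and for large $n$ the expression \eqref{eq:dens} is at most
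\begin{equation}
(4/\Delta_0)^{(m-1)/2}\exp\big(-\|U_J\w_J\|^2/(40\Delta_0)\big).
\end{equation}
By \eqref{eq:cond}, the conditioned law is concentrated on matrices $U_J$ that have at least $j-1$ singular values of size $c_1$ or more. For such a matrix we integrate over $\w_J\in[1,2]^J$ in a basis of right singular vectors. Each of these $j-1$ directions contributes at most $C\sqrt{\Delta_0}$. The last one contributes at most the diameter of the cube, which is at most $\sqrt K$. Since $m=O(K)$, the density is at most
\begin{equation}
C^K\Delta_0^{-(m-K)/2}\Delta_0^{-(K-j)/2}\leq C^K\beta^{-(m-K)}e^K,
\end{equation}
where we used $(K/i)^i\leq e^K$ for $i=K-j>0$. In both cases the full density is at most $R^j$ with $R=C\beta^{-(m-K)/((1-\eta)K)}$.
\end{proof}

\subsection{Below the threshold}
\begin{proof}[Proof of Theorem~\ref{thm:sharp} (ii)]
Let $S=\supp(\y)$ and first take $\vb=A\y$. The variable $\|\vb\|^2$ has mean $k$ and variance $2k(k-1)/m$, so $\|\vb\|=(1+o(1))\sqrt k$ w.h.p. For $j\in S$ the column $\va_j$ is independent of $\vb-y_j\va_j$. Since $k\log n/m\to0$, \eqref{eq:sphere} gives w.h.p.
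\begin{equation}
|\skal{\va_j,\vb}|\leq2\qquad\text{for all }j\in S.
\label{eq:ab}
\end{equation}

The columns $\vv_j$, $j\notin S$, are independent of $\vb$. We condition on $\vb$ and use coordinates in which $\vb=\|\vb\|\e_1$. Let
\begin{equation}
B(T)=\big\{\vv:\ |\skal{\vv,\vr_T}|>2\|\vr_T\|\sqrt{\log n/m}\big\},
\end{equation}
so that $\gamma(B(T))\leq2n^{-2}$. By Lemma~\ref{lem:plant} and \eqref{eq:zeta}, Lemma~\ref{lem:spread} applies to these $n-k$ columns. W.h.p.\ they contain a good set whose forbidden region contains none of the others. We select one as a function of $\vb$ and $\Gamma_{S^c}$, and denote its index set by $T$ as well.

Let $\x$ be the least squares solution of $A\x=\vb$ supported on $T$, and let $\vr=\vb-A\x=\|\vb\|\vr_T$. Put $s=\frac{c_0}4\sqrt{k/K}$. Then w.h.p.
\begin{equation}
|x_i|=\|\vb\|\,\|\vv_i\|\,|c_i|>s\qquad\text{for all }i\in T.
\end{equation}

We next show that $\|A^T\vr\|_\infty=o(s)$. For $j\in T$ we have $\skal{\va_j,\vr}=0$. For $j\notin S\cup T$ the choice of $B(T)$ gives $|\skal{\va_j,\vr}|\leq4C_0\beta\|\vb\|\sqrt{\log n/m}=o(s)$. For $j\in S$ we use $\skal{\vr,\vb}=\|\vr\|^2$ to write $\vr=\|\vr_T\|^2\vb+\vr_\perp$ with $\vr_\perp\perp\vb$. Given $\vb$ and $\Gamma_{S^c}$, the vector $\vr$ is fixed and the law of $A_S$ is invariant under orthogonal maps that fix $\vb$. So \eqref{eq:sphere} and \eqref{eq:ab} give, w.h.p.\ for all $j\in S$,
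\begin{equation}
|\skal{\va_j,\vr}|\leq2C_0^2\beta^2+C\beta\|\vb\|\sqrt{\log n/m}=o(s).
\end{equation}
Here $\beta^2=o(\sqrt{k/K})$ by \eqref{eq:zeta}.

For small $\vu$ we now have
\begin{equation}
F_s(\x+\vu)-F_s(\x)=\|A\vu\|^2+\sum_{j\notin T}\big(2s|u_j|-u_j^2-2u_j\skal{\va_j,\vr}\big).
\end{equation}
This is positive for small $\vu\neq0$, since $\|A^T\vr\|_\infty<s$ and $A_T$ is injective. By scaling, $t\x$ is a strict local minimizer of $F_{ts}$ with the data $tA\y$, and $\tau_{ts}(t\x)=K$. If $t>\frac4{c_0}\sqrt{g_KK/k}$ then $(ts)^2\in\partial G(K)$, and Lemma~\ref{lem:touch} shows that $t\x$ is a strict local minimizer of \eqref{eq:relax}.

Finally $K<m$ for large $n$, so almost surely $\vb$ is not in the span of any $K$ columns outside $S$. Hence $\vr\neq0$ and $F(t\x)=G(K)+t^2\|\vr\|^2>G(k)\geq F(t\y)$, which shows that $t\x$ is not a global minimizer.
\end{proof}

\end{document}
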